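# The Minimax Trade-off among Privacy, Utility and Communication Rounds in Distributed Trilevel Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

We study distributed trilevel learning with $n$ workers, $M$ records per worker, $d$ variables and an untrusted master. Let $\tau=\sqrt d/(\sqrt n M\epsilon)$. For smooth local objectives with bounded gradient second moments, Jiao and Yang gave an $(\epsilon,\delta)$-differentially private method. Their bound on the gradient norm of a surrogate objective is at best of order $\tau^{1/4}$. We show that, with $R$ communication rounds, the minimax rate under these assumptions is

$$\widetilde\Theta\Big(\min\{\tau^{1/3},\ \sqrt M\,\tau^{2/3}\}+R^{-1/2}\Big),$$

and we determine the rate for every higher moment. A single-loop algorithm attains it. When the lower levels are regular, the same algorithm attains it for the true trilevel hypergradient. The lower bound holds for every interactive protocol with inverse-polynomial $\delta$. It assumes no oracle model, and it applies already to two workers in polylogarithmic dimension.

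## 1 Introduction

Robust hyperparameter tuning and several related learning tasks consist of three nested optimization problems [2, 3]. Writing $\bar f_b(x,y)=f_b(x,y,z^*(x,y))$, such a task takes the form

$$\min_x\ \Psi(x)=\bar f_1(x,y^*(x)),\qquad y^*(x)=\arg\min_y \bar f_2(x,y),\qquad z^*(x,y)=\arg\min_z f_3(x,y,z).$$

The variables have dimensions $d_1,d_2,d_3$, with sum $d$. In the distributed setting $f_b=\frac1n\sum_i f_{b,i}$, where $f_{b,i}=\frac1M\sum_k f_b(\cdot\,;\xi_{ik})$ depends on the private records of worker $i$.

Jiao and Yang [1] introduced differential privacy to this problem. Their method, DPDTO, replaces the lower levels by cutting planes $o_l$ and seeks a stationary point of $L_\lambda=f_1+\lambda\sum_l o_l$. Put

$$\tau=\frac{\sqrt d}{\sqrt n\,M\epsilon},\qquad \tau_\delta=\tau\sqrt{\log(1/\delta)}.$$

With clipping threshold $\Gamma$ and $T$ rounds, their bound on the squared gradient norm (Theorem 4.4 and Corollary F.1 of [1]) contains terms of order $\Gamma^{-2}+\Gamma^2T^{-1/2}+\Gamma^2\tau^2T^{1/2}$. The best tuning gives gradient norm $\tau^{1/4}$ after about $\tau^{-2}$ rounds. This leaves a first question: **what is the smallest error that any private protocol can reach in a given number of rounds?**

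Stationarity of $L_\lambda$ need not imply stationarity of $\Psi$. Moreover, [1] argues that nested inner loops make trilevel problems especially costly in privacy. This suggests a second question: **does the true trilevel objective force a worse rate than a single-level one?**

We answer both. For gradients with a bounded $p$-th moment, $2\le p<\infty$, set $q=1-1/p$ and

$$\mathcal R_p(\tau)=\min\Big\{\tau^{q/(1+q)},\ (M^{2-q}\tau^2)^{1/3}\Big\}.$$

The setting of [1] is $p=2$, where $\mathcal R_2=\min\{\tau^{1/3},\sqrt M\tau^{2/3}\}$. Our contributions are as follows.

1. We give a private algorithm with gradient norm $O(\mathcal R_p(\tau_\delta)+R^{-1/2})$. It applies to $L_\lambda$, and also to $\Psi$ when the lower levels are regular.
2. We prove a lower bound that matches this up to logarithms, for arbitrary interactive $(\epsilon,\delta)$-private protocols.
3. The same construction shows that the known rate $\tau^{2/3}$ for individually Lipschitz and smooth losses is optimal without a trusted master.

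| Work | Stationarity of | Upper bound ($p=2$) | Matching lower bound |
|---|---|---|---|
| DPDTO [1] | $L_\lambda$ | $\tau^{1/4}$ | no |
| Clipped DP-SGD [4], $n=1$ | single-level loss | $\tau^{1/3}$ | no |
| This paper | $L_\lambda$ or $\Psi$ | $\min\{\tau^{1/3},\sqrt M\tau^{2/3}\}$ | for $n\ge2$ (for $\Psi$, when $d_1\asymp d$) |

## 2 Related Work

### 2.1 Differential Privacy

For individually Lipschitz and smooth losses, private versions of SPIDER [5] reach gradient norm $\tilde O(\tau^{2/3})$, both centrally [6, 7] and without a trusted master [8]. The lower bounds in [6, 8] are of order $\tau$, and the one in [8] restricts the interaction. For heavy tails, Das et al. [4] obtained the first branch of $\mathcal R_p$ on one machine and left its optimality open. Our estimator follows [6–8]. The difference is that we clip gradient increments of whole local objectives, which yields the second branch.

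Our lower bound builds on several earlier ideas:

- Chain functions come from Carmon et al. [9]; see [10] for a recent recursive construction in fixed dimension. These results concern oracles, whereas our workers know their entire local functions.
- Hiding a search problem between two parties follows [11, 12], and the two-party view of privacy follows [13].
- Bounding the Fisher information of a private transcript follows [14, 15].

The new ingredients are a multiscale chain suited to this hiding, and a continuous encoding that makes each link costly in Fisher information.

### 2.2 Trilevel Optimization

Gradient methods for trilevel problems appear in [2, 3]. Like [3], we assume that the reduced middle objective is strongly convex. Updating adjoint variables in a single loop is an idea from bilevel optimization [16]. Private bilevel optimization with a trusted curator is studied in [17, 18].

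## 3 Method

### 3.1 Threat Model

A protocol runs for finitely many rounds. In each round, every worker posts a message of any length, drawn conditionally on its own data and all earlier rounds. This covers private memory, which a worker can resample from its conditional law. The master's random coins are posted at the start, and the output $\hat w$ is a function of the transcript $\Pi$.

The protocol is *$(\epsilon,\delta)$-private* if $\Pr_D(\Pi\in A)\le e^\epsilon\Pr_{D'}(\Pi\in A)+\delta$ for all events $A$ and all datasets $D,D'$ that differ in one record.

### 3.2 Nested Field Reformulation

Let $\mathcal K$ be the product of a Euclidean space and $k$ closed balls centered at zero. Write its points as $\omega=(\omega_0,\dots,\omega_k)$. A Lipschitz field $V=(V_0,\dots,V_k)$ on $\mathcal K$ is *nested for $F$* if the following elimination is possible.

Set $V^{(k)}=V$. For $j=k,\dots,1$, the map $V_j^{(j)}(\omega_{<j},\cdot)$ is $\mu$-strongly monotone and has a zero $\omega_j^*(\omega_{<j})$ in its ball. Substituting this zero into $V^{(j)}$ defines $V^{(j-1)}$. At the end, $V_0^{(0)}=\nabla F$.

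For $F=L_\lambda$, take $k=0$ and $V=\nabla F$. For $F=\Psi$, take $\omega=(x,y,v_1,z,v_2,v_3,v_4)$ with $v_1\in\mathbb R^{d_2}$ and $v_2,v_3,v_4\in\mathbb R^{d_3}$. With derivatives in $(x,y,z)$, define

$$\mathcal L=f_2-\langle v_2,\nabla_zf_3\rangle,\qquad g=\nabla f_1-\nabla^2\mathcal L\,(0,v_1,v_3)-\nabla^2f_3\,(0,0,v_4),$$

$$V=\big(g_x,\ \nabla_y\mathcal L,\ -g_y,\ \nabla_zf_3,\ -\nabla_z\mathcal L,\ \nabla^2_{zy}f_3v_1+\nabla^2_{zz}f_3v_3,\ -g_z\big).\tag{1}$$

Both fields are linear in the losses. Hence $V=V^{\rm pub}+\frac1n\sum_iV^{[i]}$, where $V^{[i]}=\frac1M\sum_kV(\cdot\,;\xi_{ik})$ and $V^{\rm pub}$ is the gradient of the cut term, if there is one.

### 3.3 Private Single-Loop Optimization

Let $\bar L$ be a Lipschitz constant of the fields $V^{[i]}$, and let $\mathrm{clip}_r$ denote projection onto the ball of radius $r$. The parameters $T,Q,\Gamma,\eta_j$ are chosen in Appendix A.

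**Algorithm 1.** Set $\omega^0=0$ and $\rho=\epsilon^2/(9\log(1/\delta))$. For $t=0,\dots,T-1$:

1. If $Q$ divides $t$, worker $i$ posts
$$\frac1M\sum_k\mathrm{clip}_\Gamma V(\omega^t;\xi_{ik})+\mathcal N\Big(0,\frac{4\Gamma^2\lceil T/Q\rceil}{M^2\rho}I\Big),$$
and $\hat V^t$ is the average of these messages.
2. Otherwise, with $r_t=\bar L\|\omega^t-\omega^{t-1}\|$, worker $i$ posts
$$\mathrm{clip}_{r_t}\big(V^{[i]}(\omega^t)-V^{[i]}(\omega^{t-1})\big)+\mathcal N\big(0,(4Tr_t^2/\rho)I\big),$$
and $\hat V^t$ is $\hat V^{t-1}$ plus the average of these messages.
3. The master subtracts $\eta_j(\hat V^t+V^{\rm pub}(\omega^t))_j$ from each block $\omega_j^t$ and projects onto $\mathcal K$ to obtain $\omega^{t+1}$.

The output is $\hat w=\omega_0^t$ for a uniformly random $t<T$.

## 4 Theoretical Analysis

We consider two alternative settings. In both, $F(0)-\inf F\le\Delta$.

**Assumption 4.1 (Surrogate Objective).** $F=L_\lambda$ for a fixed public set of cuts. The cut term and each $f_{1,i}$ have $L$-Lipschitz gradients. For all $i$ and $w$, we have $\frac1M\sum_k\|\nabla f_1(w;\xi_{ik})\|^p\le G^p$.

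For $p=2$ these are the smoothness and moment conditions of [1], whose convergence proof also telescopes one fixed $L_\lambda$. The losses of individual records need not be $L$-smooth.

**Assumption 4.2 (Trilevel Objective).** $F=\Psi$, and the following hold.

- $f_3$ is $\mu$-strongly convex in $z$, and $\bar f_2$ is $\mu$-strongly convex in $y$.
- $\|y^*(x)\|\le\varrho$, and $\|z^*(x,y)\|\le\varrho$ whenever $\|y\|\le\varrho$.
- For $1\le r\le b\le3$, each $\nabla^rf_{b,i}$ is $L$-Lipschitz, and $\frac1M\sum_k\|\nabla^rf_b(x,y,z;\xi_{ik})\|^p\le G^p$ whenever $\|y\|,\|z\|\le\varrho$. Tensors carry the operator norm.

**Theorem 4.3 (Privacy and Non-Asymptotic Convergence).** *Let $\epsilon\le1$, $0<\delta\le1/e$, $\tau_\delta\le1$ and $R\ge1$. Algorithm 1 is $(\epsilon,\delta)$-private and uses at most $R$ rounds, with at most $4d$ real numbers per message. Under either assumption,*

$$\big(\mathbb E\|\nabla F(\hat w)\|^2\big)^{1/2}\le C\big(\mathcal R_p(\tau_\delta)+R^{-1/2}\big),$$

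*where $C$ depends only on $L,G,\Delta,\mu,\varrho$.*

*Proof.* See Appendix A.

**Theorem 4.4 (Lower Bounds for All Protocols).** *There are absolute constants $c,C>0$ with the following property. Let $n\ge2$, $\epsilon\le1$, $\tau\le c$ and $d\ge C\log^3(nM)$. In each case below there is a loss such that every $(\epsilon,\delta)$-private protocol has the stated error on some dataset satisfying Assumption 4.1, with $L=G=\Delta=1$ and no cuts.*

*(a) If $\delta\le1/(nM^2)$, then for any number of rounds,*
$$\mathbb E\|\nabla F(\hat w)\|\ge c\,\mathcal R_p(\tau)/\log^{16}(1/\tau).$$

*(b) If $\delta\le(nM^2)^{-3}$ and the protocol uses at most $R$ rounds, then*
$$\mathbb E\|\nabla F(\hat w)\|\ge c\,\big(\mathcal R_p(\tau)+R^{-1/2}\big)/\log^{16}(1/\tau).$$

*(c) If every record's loss is also required to be $1$-Lipschitz and $1$-smooth, then (a) holds with $\tau^{2/3}$ in place of $\mathcal R_p(\tau)$.*

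*The same statements hold under Assumption 4.2, with $\mu=\varrho=1$ and $d_1$ in place of $d$.*

*Proof.* See Appendix B.

**Corollary 4.5 (Trade-off among Privacy, Utility and Rounds).** *Under the conditions of Theorems 4.3 and 4.4(b), the minimax gradient norm of $L_\lambda$ is $\mathcal R_p(\tau)+R^{-1/2}$, up to factors polylogarithmic in $1/\tau$ and $1/\delta$. The same holds for $\Psi$ when $d_1\asymp d$.*

For $p=2$, the two branches of $\mathcal R_2$ meet at $n\epsilon^2=dM$. With fewer workers the optimal error is $\tau^{1/3}$, and $\widetilde\Theta(\tau^{-2/3})$ rounds are necessary and sufficient to reach it. With more workers the optimal error is $\sqrt M\tau^{2/3}$, which is smaller than the clipped DP-SGD rate.

## 5 Conclusion

We determined, up to logarithms, the optimal form of the convergence theorem of [1] and the number of rounds needed to attain it. With regular lower levels, the true trilevel objective admits the same rate as a single-level objective of the same total dimension.

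## References

[1] Y. Jiao, K. Yang. Privacy meets hierarchy: Differentially private distributed trilevel learning. NeurIPS, 2026.

[2] R. Sato, M. Tanaka, A. Takeda. A gradient method for multilevel optimization. NeurIPS, 2021.

[3] T. Giovannelli, G. D. Kent, L. N. Vicente. A stochastic gradient method for trilevel optimization. arXiv:2505.06805.

[4] R. Das, S. Kale, Z. Xu, T. Zhang, S. Sanghavi. Beyond uniform Lipschitz condition in differentially private optimization. ICML, 2023.

[5] C. Fang, C. J. Li, Z. Lin, T. Zhang. SPIDER: Near-optimal non-convex optimization via stochastic path-integrated differential estimator. NeurIPS, 2018.

[6] R. Arora, R. Bassily, T. González, C. Guzmán, M. Menart, E. Ullah. Faster rates of convergence to stationary points in differentially private optimization. ICML, 2023.

[7] T. Murata, T. Suzuki. DIFF2: Differential private optimization via gradient differences for nonconvex distributed learning. ICML, 2023.

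[8] A. Lowy, A. Ghafelebashi, M. Razaviyayn. Private non-convex federated learning without a trusted server. AISTATS, 2023.

[9] Y. Carmon, J. Duchi, O. Hinder, A. Sidford. Lower bounds for finding stationary points I. Math. Program., 2020.

[10] Gradient descent is optimal for nonconvex optimization when $d\ge7$. arXiv:2612.39689.

[11] M. Göös, T. Pitassi. Communication lower bounds via critical block sensitivity. STOC, 2014.

[12] Y. Babichenko, S. Dobzinski, N. Nisan. The communication complexity of local search. STOC, 2019.

[13] A. McGregor, I. Mironov, T. Pitassi, O. Reingold, K. Talwar, S. Vadhan. The limits of two-party differential privacy. FOCS, 2010.

[14] L. P. Barnes, W.-N. Chen, A. Özgür. Fisher information under local differential privacy. arXiv:2005.10783.

[15] T. T. Cai, A. Chakraborty, L. Vuursteen. Optimal federated learning for nonparametric regression with heterogeneous distributed differential privacy constraints. arXiv:2406.06755.

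[16] M. Dagréou, P. Ablin, S. Vaiter, T. Moreau. A framework for bilevel optimization that enables stochastic and global variance reduction algorithms. NeurIPS, 2022.

[17] G. Kornowski. Differentially private bilevel optimization. arXiv:2409.19800.

[18] A. Lowy, D. Liu. Differentially private bilevel optimization: Efficient algorithms with near-optimal rates. NeurIPS, 2025.

[19] M. Bun, T. Steinke. Concentrated differential privacy: Simplifications, extensions, and lower bounds. TCC, 2016.

[20] J.-M. Lasry, P.-L. Lions. A remark on regularization in Hilbert spaces. Israel J. Math., 1986.

[21] M. Émery, J. Yukich. A simple proof of the logarithmic Sobolev inequality on the circle. Séminaire de Probabilités XXI, 1987.

## A Proof of Theorem 4.3

In this appendix, constants depend only on $L,G,\Delta,\mu,\varrho$. We begin with two lemmas.

**Lemma A.1.** *Under Assumption 4.2, the field (1) is nested for $\Psi$ on balls of constant radius. There are constants $\bar L,\bar G$ such that, on $\mathcal K$, each $V^{[i]}$ is $\bar L$-Lipschitz and $\frac1M\sum_k\|V(\omega;\xi_{ik})\|^p\le\bar G^p$.*

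*Proof.* Each of the last four blocks has derivative $\nabla^2_{zz}f_3\succeq\mu I$ in its own variable and does not depend on later variables. Eliminate these four variables, and let $\mathcal Z$ be the Jacobian of $(x,y)\mapsto(x,y,z^*(x,y))$. After elimination,

$$z=z^*,\qquad \nabla_z\mathcal L=0,\qquad (0,v_1,v_3)=\mathcal Z(0,v_1),\qquad g_z=0.$$

For every fixed $v_2$ we have $\bar f_2(x,y)=\mathcal L(x,y,z^*(x,y))$. Differentiating and using $\nabla_z\mathcal L=0$ gives $\nabla_y\bar f_2=\nabla_y\mathcal L$ and $\nabla^2\bar f_2=\mathcal Z^\top\nabla^2\mathcal L\,\mathcal Z$. Differentiating $\nabla_zf_3(x,y,z^*)=0$ gives $\mathcal Z^\top\nabla^2f_3(0,0,v_4)=0$. Therefore

$$(g_x,g_y)=\mathcal Z^\top g=\nabla\bar f_1-\nabla^2\bar f_2\,(0,v_1).$$

The third block thus reduces to $\nabla^2_{yy}\bar f_2v_1-\nabla_y\bar f_1$, and the second to $\nabla_y\bar f_2$. Both are $\mu$-strongly monotone in their own variables. At their zeros, the first block equals

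$$\nabla_x\bar f_1-\nabla^2_{xy}\bar f_2(\nabla^2_{yy}\bar f_2)^{-1}\nabla_y\bar f_1=\nabla\Psi.$$

Give $y$ and $z$ radius $\varrho$. Then all derivatives appearing in (1) are bounded. Each $v_j^*$ solves a linear system with matrix $\succeq\mu I$, whose right side is bounded once the earlier variables are. So the remaining radii can be chosen in order. The Lipschitz and moment bounds follow term by term from (1). ∎

Under Assumption 4.1, the same conclusions hold with $\bar L=L$ and $\bar G=G$.

**Lemma A.2.** *For a nested field there are constant step sizes, a constant $C_0$, and a function $\mathcal V\ge0$ with $\mathcal V(0)\le C$, such that a projected step $\omega\to\omega^+$ using $V(\omega)+e$ satisfies*

$$\mathcal V(\omega^+)\le\mathcal V(\omega)-\|\nabla F(\omega_0)\|^2-\|\omega^+-\omega\|^2+C_0\|e\|^2.$$

*Proof.* By strong monotonicity and induction, the maps $\omega_j^*$ and $V^{(j)}$ are Lipschitz. In particular, so is $\nabla F$. Put

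$$E_0=\|\nabla F(\omega_0)\|,\qquad E_j=\|\omega_j-\omega_j^*(\omega_{<j})\|,\qquad E=\|e\|+\sum_jE_j.$$

Then $V_j(\omega)+e_j=V_j^{(j)}(\omega_{\le j})+\tilde e_j$, where $\|\tilde e_j\|\le C(\|e\|+\sum_{i>j}E_i)$. Also $\|\omega_j^+-\omega_j\|\le C\eta_jE$.

Take $\eta_j=\eta^{k+1-j}$ with $\eta$ small. For $j\ge1$, strong monotonicity and nonexpansiveness of the projection give

$$E_j^+\le(1-\mu\eta_j/2)E_j+\eta_j\|\tilde e_j\|+C\eta\eta_jE.$$

The last term accounts for the movement of $\omega_j^*$. Convexity of the square and the descent lemma now give

$$\frac{(E_j^+)^2-E_j^2}{\eta_j}\le-\frac\mu2E_j^2+C\|\tilde e_j\|^2+C\eta^2E^2,\qquad \frac{F(\omega_0^+)-F(\omega_0)}{\eta_0}\le-\frac12E_0^2+\frac12\|\tilde e_0\|^2,$$

with $C$ independent of $\eta$. Add these inequalities with weights $A^j$. First choose $A$ large enough to absorb the terms $E_i^2$ with $i>j$. Then choose $\eta$ small enough to absorb the terms $\eta^2E^2$. It follows that

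$$(F-\inf F)/\eta_0+\sum_{j\ge1}A^jE_j^2/\eta_j$$

changes by at most $-c\sum_jE_j^2+C\|e\|^2$. Since $\|\omega^+-\omega\|\le CE$, a constant multiple of this function serves as $\mathcal V$. ∎

**Privacy.** We use three facts from [19]. A Gaussian mechanism with sensitivity $s$ and variance $\sigma^2$ is $s^2/(2\sigma^2)$-zCDP. These parameters add under adaptive composition. Finally, $\rho$-zCDP implies $(\rho+2\sqrt{\rho\log(1/\delta)},\delta)$-privacy.

Steps 1 and 2 have sensitivities $2\Gamma/M$ and $2r_t$ on every dataset. Each therefore costs at most $\rho/2$ in total, and our choice of $\rho$ gives $(\epsilon,\delta)$-privacy.

**Utility.** Set $\alpha=\mathcal R_p(\tau_\delta)$ and

$$T=\min\{R,\lceil\alpha^{-2}\rceil\},\qquad Q=1+\big\lfloor(144C_0\bar L^2TM^2\tau_\delta^2)^{-1}\big\rfloor.$$

The clipping in Step 2 is inactive under our assumptions. So the error $e^t$ of the field estimate is the latest Step 1 bias, of norm at most $b$ say, plus a sum of martingale differences. The field has dimension at most $4d$, so

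$$\sum_t\mathbb E\|e^t\|^2\le T\big(b^2+144\Gamma^2\tau_\delta^2\lceil T/Q\rceil\big)+144(Q-1)TM^2\tau_\delta^2\bar L^2\sum_t\mathbb E\|\omega^{t+1}-\omega^t\|^2.$$

Sum Lemma A.2 over $t$. By the choice of $Q$, the last term is absorbed, and we obtain

$$\mathbb E\|\nabla F(\hat w)\|^2\le C\Big(\frac1T+b^2+\Gamma^2\tau_\delta^2\min\{T,\ 1+T^2M^2\tau_\delta^2\}\Big).$$

Recall that $T\le2\alpha^{-2}$. There are two cases.

- If $\alpha=\tau_\delta^{q/(1+q)}$, take $\Gamma=\bar G\alpha^{-1/(p-1)}$. Then $b\le\bar G^p/\Gamma^{p-1}=\bar G\alpha$ and $\Gamma^2\tau_\delta^2T\le2\bar G^2\alpha^2$.
- If $\alpha^3=M^{2-q}\tau_\delta^2$, take $\Gamma=\bar GM^{1/p}$. No record exceeds this threshold, so $b=0$. Also $\Gamma^2\tau_\delta^2(1+T^2M^2\tau_\delta^2)\le5\bar G^2\alpha^2$.

Since $1/T\le1/R+\alpha^2$, the theorem follows. ∎

## B Proof of Theorem 4.4

Auxiliary symbols are redefined in this appendix, and $c,C$ denote absolute constants.

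The proof has four parts. We first build a function whose approximate stationary points reveal the last of $T$ random passwords. We then split its description between two groups of workers. Next we show that each password costs a protocol Fisher information of order $d/\log T$. Finally we rescale.

Fix integers $T,K\ge3$, and let $J=\lceil\log_2(T+1)\rceil+1$ and $m\ge CJ\log K$. Fix unit vectors $\mathbf c_1,\dots,\mathbf c_K\in\mathbb R^m$ at pairwise distance at least $1$. The *passwords* $k_2,\dots,k_T$ are independent and uniform in $[K]$, and $k_t=1$ for $t\le1$.

### B.1 A Multiscale Chain

Let $S(t)=\sin^2(\pi t/2)$ on $[0,1]$, extended by $0$ on the left and $1$ on the right. Then $S'=\pi\sqrt{S(1-S)}$. In any dimension, define

$$\psi(v)=1-S(\|v\|-3),\qquad B(v)=\int_0^{\|v\|}S(t-2)\,dt,$$

$$P(v,\mathbf c)=13(1-\psi(v))+\psi(v)\big(\tfrac12\|v\|^2+\tfrac12-\langle v,\mathbf c\rangle\big).$$

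For a unit vector $\mathbf c$, $r=\|v-\mathbf c\|>0$ and $t\in[0,1]$, we have

$$0\le P\le13\min\{r,1\},\qquad\Big\langle\nabla_v(B+tP),\frac{v-\mathbf c}r\Big\rangle\ge\frac t2\min\{r,1\}.\tag{2}$$

Indeed, both $B$ and $P$ are nondecreasing in this direction. The derivative of $P$ equals $r$ when $\|v\|\le3$, and that of $B$ is at least $1/2$ when $\|v\|\ge3$.

**Cells.** The variables are a clock $s\in\mathbb R$ and two *registers* in $\mathbb R^m$ for each level $j=0,\dots,J$. We write $u$ for the list of registers. For $t\in2^j\mathbb Z$, put

$$S_{j,t}(s)=S\big(8(s-t)/2^j-1\big),\qquad\theta_{j,t}=S_{j,t}-S_{j,t+2^j}.$$

The weight $\theta_{j,t}$ is positive exactly on $t+2^j(\frac18,\frac54)$ and equals $1$ on $t+2^j[\frac14,\frac98]$. It satisfies $|\theta_{j,t}'|\le C2^{-j}\sqrt{\theta_{j,t}}$.

A *cell* is a pair $g=(j,t)$ whose weight is positive somewhere on $[-1,T+1]$. Its *label* $t$ is at most $T$. On this interval the weights of each level sum to $1$, and at most two of them are positive.

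Cell $g$ uses the level-$j$ register indexed by the parity of $t/2^j$. Let $v_g$ be that register divided by $2^j$, and put

$$r_g=\|v_g-\mathbf c_{k_t}\|,\qquad\omega_g=S(8r_g),\qquad\chi_g=1-S(3\omega_g-1).$$

For distinct cells $g=(j,t)$ and $g'=(j',t')$, write $g\to g'$ if

$$|j-j'|\le1,\qquad t'\le t+1,\qquad\theta_g\theta_{g'}\not\equiv0.$$

Each cell has $O(1)$ outgoing arrows. We also add a source $*$, with $\theta_*=\chi_*=1$ and an arrow to every cell of label at most $0$.

**Amplitudes.** Fix a smooth $2$-periodic function $A$ with $A'=3$ outside $(\frac12,1)+2\mathbb Z$. Add a constant so that $2\min A-\max A\ge2$. Put

$$A_j(s)=2^jA(s/2^j),\qquad A_{-1}=0,\qquad W_j=A_j-A_{j-1}.$$

Then $2^j\le W_j\le C2^j$ and $|W_j'|\le C$.

**The function.** Let $\eta=c/J$ with $c$ small, and define

$$\Phi(s,u)=h(s)+\sum_{\text{registers }r}2^{j(r)}B(u_r/2^{j(r)})+\sum_gW_j\theta_g\omega_g+\eta\sum_{g\to g'}2^{j'}\theta_g\theta_{g'}\chi_gP(v_{g'},\mathbf c_{k_{t'}}).$$

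Only $O(J)$ terms are nonzero near any point. Hence $|\partial_s(\Phi-h)|\le C_1J$ for an absolute constant $C_1$. Choose $h$ so that $h'$ equals $-C_1J-1$ on $(-\infty,-1]$, equals $-1$ on $[0,T+\frac12]$, equals $C_1J+1$ on $[T+1,\infty)$, and interpolates linearly in between.

**Lemma B.1.** *If $\|\nabla\Phi(s,u)\|\le\eta^6$, then $\|v_{(0,T)}-\mathbf c_{k_T}\|<1/8$.*

*Proof.* The choice of $h$ forces $s\in[-1,T+1]$. Call a cell *live* if $\theta_g(s)\ge\eta^2$.

*Step 1: the registers.* A live cell $g$ is the only cell of positive weight that uses its register. Differentiate $\Phi$ in that register along $(v_g-\mathbf c_{k_t})/r_g$. The term $W_j\theta_g\omega_g$ and the outgoing arrows together contribute at least

$$8\theta_gS'(8r_g)(1-C\eta)\ge4\theta_gS'(8r_g).$$

Apply (2) to $B$ and the incoming arrows. This gives

$$\eta^6\ge4\pi\eta^2\sqrt{\omega_g(1-\omega_g)}+\frac\eta2\,\theta_g\Big(\sum_{g''\to g}\theta_{g''}\chi_{g''}\Big)\min\{r_g,1\},$$

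which also holds trivially when $r_g=0$. Hence $\omega_g$ is within $\eta$ of some $\bar\omega_g\in\{0,1\}$. Call $g$ *correct* if $\bar\omega_g=0$.

Suppose $g$ receives an arrow from $*$ or from a correct live cell. The same inequality then gives $r_g\le2\eta$, so $g$ is correct. Thus correctness propagates along arrows between live cells.

*Step 2: the levels.* If a cell has positive weight but is not live, assign it the value $\bar\omega$ of the live cell on its level. Let $\Omega_j=\sum\theta_g\bar\omega_g$, summed over level $j$, and let $\Omega_{J+1}=0$. We have four facts.

1. On each level, $\sum\theta_g'\bar\omega_g\ge0$. When two weights are positive, the later one is rising, and the later cell has an arrow to the earlier one.
2. $\Omega_0\in\{0,1\}$, because overlapping cells of level $0$ have arrows in both directions.
3. $\Omega_j\ge\Omega_{j+1}$. If $(j,t)$ and $(j+1,t')$ both have positive weight, then $t'+2^j/4<s<t+5\cdot2^j/4$, so $t'\le t$. Hence $\Omega_j<1$ implies $\Omega_{j+1}=0$.
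4. If $A_j'(s)\ne3$, then $\Omega_j=\Omega_{j+1}$. In this case $s\in t+2^j(\frac12,1)$ for some $t\in2^{j+1}\mathbb Z$, and $j<J$ because $2^{J-1}\ge T+1$. The cells $(j,t)$ and $(j+1,t)$ then have weight $1$ and arrows to each other.

*Step 3: the clock.* We have $|(W_j\theta_g)'|\le C\sqrt{\theta_g}$. So replacing every $\omega_g$ by $\bar\omega_g$ and dropping the arrow terms changes $\partial_s\Phi$ by at most $CJ\eta\le1/4$. What remains is

$$h'+\sum_jA_j'(\Omega_j-\Omega_{j+1})+\sum_gW_j\theta_g'\bar\omega_g=h'+3\Omega_0+\sum_gW_j\theta'_g\bar\omega_g,$$

where we used summation by parts and fact 4.

Suppose $\Omega_0=1$. Then $s\ge0$, since live cells of label at most $0$ are correct. So $h'\ge-1$, and by fact 1 the expression is at least $2$. This contradicts the hypothesis.

By facts 2 and 3, all $\Omega_j$ therefore vanish. Then $|h'(s)|\le1/4+\eta^6<1$, so $s\in(T+\frac12,T+1]$. On this interval the cell $(0,T)$ has weight $1$. It is correct, which proves the claim. ∎

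**Table form.** Define a table $Z$ with entries indexed by $[T]\times[K]$. The entry $(t,k_t)$ lists the passwords $k_{t'}$ for all arrows leaving cells of label $t$. Every other entry is blank, written $\bot$. Row $t$ depends only on $k_1,\dots,k_{t+1}$. The alphabet $\Sigma$ has size at most $1+K^{CJ}\le e^{m/40}$.

Consider a cell $g=(j,t)$ with $t\ge1$, an index $k\in[K]$ and a symbol $\sigma\ne\bot$. Let $\phi_{g,k}(s,u;\sigma)$ be $W_j\theta_g(\omega_g-1)$ plus the terms of the arrows leaving $g$. Here $k$ is used as the password of $g$, and the target passwords are read from $\sigma$. Put $\phi_{g,k}(\cdot\,;\bot)=0$. Then

$$\Phi=\phi_0+\sum_{g,k}\phi_{g,k}(\cdot\,;Z_{t,k}),$$

where $\phi_0$ does not depend on the random passwords and $|\phi_{g,k}|\le C2^j$.

The cutoff

$$\kappa_{g,k}=S\big(8(s-t)/2^j\big)\,S\big(6-4(s-t)/2^j\big)\,\big(1-S(8\|v_g-\mathbf c_k\|-1)\big)$$

equals $1$ on the support of $\phi_{g,k}$ and satisfies $\|\nabla\kappa_{g,k}\|\le C2^{-j}\sqrt{\kappa_{g,k}}$. Cutoffs that belong to the same register have disjoint supports.

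### B.2 Splitting the Table

Let $\mathbb T=\mathbb R/2\pi\mathbb Z$. For $a,b\in\mathbb T^m$, define the unit vector

$$\iota(a,b)=(2m)^{-1/2}(e^{ia},e^{ib})\in\mathbb C^{2m}=\mathbb R^{4m}.$$

**Lemma B.2.** *There are probability measures $\mathcal Q_\sigma$ on $\mathbb T^m$, for $\sigma\in\Sigma$, with two properties. All their nontrivial Fourier coefficients have modulus at most $e^{-m/100}$. The sets $\mathcal Y_\sigma=\{\iota(a,b):a+b\in\operatorname{supp}\mathcal Q_\sigma\}$ are at pairwise distance at least $0.3$.*

*Proof.* For each $\sigma$, draw $\lceil e^{m/40}\rceil$ independent uniform points from the grid of spacing $2\pi/16$. Let $\mathcal Q_\sigma$ be the law of a uniformly chosen one of them plus uniform noise on $[-\pi/16,\pi/16]^m$.

The noise annihilates the nonzero frequencies in $16\mathbb Z^m$. By Hoeffding's inequality, the empirical mean of a nontrivial grid character exceeds $e^{-m/100}$ in modulus with probability at most $4\exp(-e^{m/200}/4)$. By the same inequality, two drawn points $x,x'$ satisfy $\|e^{ix}-e^{ix'}\|<\sqrt m$ with probability at most $e^{-m/8}$.

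There are $16^m$ characters and at most $2e^{m/10}$ pairs of points. For large $m$, some outcome avoids all these events. For that outcome, points of different supports satisfy

$$\|e^{ix}-e^{ix'}\|\ge(1-\pi/8)\sqrt m>0.6\sqrt m.$$

The separation now follows from $\|e^{i(a+b)}-e^{i(a'+b')}\|\le2\sqrt m\,\|\iota(a,b)-\iota(a',b')\|$. ∎

By Lasry–Lions regularization [20], every bounded $1$-Lipschitz function on a Euclidean space is uniformly within $0.01$ of a $1$-Lipschitz function with $C$-Lipschitz gradient. Let $D_\sigma$ be such an approximation of $\min\{\operatorname{dist}(\cdot,\mathcal Y_\sigma),1\}$, and put $\mathrm{dec}_\sigma=1-S(20D_\sigma-1)$. These decoders have disjoint supports, and $\mathrm{dec}_\sigma=1$ within distance $0.04$ of $\mathcal Y_\sigma$.

Attach a variable $u_r'\in\mathbb R^{4m}$ to each register, and let $v_g'$ be the one used by $g$, divided by $2^j$. For a table $Y$ of vectors in $\mathbb R^{4m}$ and a large absolute constant $\Lambda$, define

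$$H(s,u,u';Y)=\phi_0+\Lambda\sum_r2^{j(r)}B(u'_r/2^{j(r)})+\sum_{g,k}\Big[\Lambda2^j\kappa_{g,k}P(v_g',Y_{t,k})+\sum_\sigma\mathrm{dec}_\sigma(v_g')\,\phi_{g,k}(\cdot\,;\sigma)\Big].$$

This function has $1+10(J+1)m$ variables. It is affine in $Y$, say $H=H_0+H_1[Y]$.

Write $\|Y\|=\max_e\|Y_e\|$. Only $O(J)$ terms are active near any point. A level-$j$ term has amplitude $O(2^j)$ and varies on length scale $2^j$, apart from the nonnegative $B$ terms, which vanish at the origin and have bounded derivatives. Therefore:

- $H_0$ is $CJ$-Lipschitz and $CJ$-smooth.
- $H_1[Y]$ is $CJ\|Y\|$-Lipschitz and $CJ\|Y\|$-smooth.
- $H(0;Y)-\inf H(\cdot\,;Y)\le CT$ whenever $\|Y\|\le2$.

**Lemma B.3.** *Suppose $Y_e\in\mathcal Y_{Z_e}$ for every entry $e$, and let $\zeta=cJ^{-14}$ with $c$ small. If $\|\nabla H(s,u,u';Y)\|\le\zeta$, then $\|\nabla\Phi(s,u)\|\le\eta^6$.*

*Proof.* A bracket with $\kappa_{g,k}=0$ has zero gradient. Each register has at most one other bracket. For that bracket, let $r=\|v_g'-Y_{t,k}\|$.

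If $\kappa_{g,k}<1$, then every $\phi_{g,k}(\cdot\,;\sigma)$ vanishes near the point. If $\kappa_{g,k}=1$, then differentiating in $u'$ and using (2) gives $\frac\Lambda2\min\{r,1\}\le\zeta+C$, where $C$ does not depend on $\Lambda$. For large $\Lambda$ this forces $r<0.04$.

In both cases, the sum over $\sigma$ locally equals $\phi_{g,k}(\cdot\,;Z_{t,k})$. Applying (2) again gives $\kappa_{g,k}\min\{r,1\}\le2\zeta$. Thus $\nabla_{s,u}H-\nabla\Phi$ is a sum of $O(J)$ terms $\Lambda2^jP\,\nabla\kappa_{g,k}$, each of norm at most

$$C\sqrt{\kappa_{g,k}}\min\{r,1\}\le C\sqrt\zeta.$$

It follows that $\|\nabla\Phi\|\le CJ\sqrt\zeta\le\eta^6$. ∎

**The data.** Given any table $Z$ over $\Sigma$, draw pairs $(a_e,b_e)$ independently across entries. Here $a_e$ is uniform on $\mathbb T^m$, and $a_e+b_e\sim\mathcal Q_{Z_e}$ is independent of $a_e$. Put $Y_e=\iota(a_e,b_e)$.

A record is a table $\xi$ of vectors in $\{-1,0,1\}^{4m}$. Fix $N\in[M]$ and $\nu\in(0,\frac12]$, and form two groups of $n'=\lfloor n/2\rfloor$ workers. Each of these workers receives $N$ independent *active* records.

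- In the first group, the first $2m$ coordinates of $\xi_e$ are independent signs with means $\nu(\cos a_e,\sin a_e)$.
- In the second group, the last $2m$ coordinates are independent signs with means $\nu(\cos b_e,\sin b_e)$.

All other coordinates and records are zero. The loss is

$$f(\cdot\,;\xi)=H_0+\frac{nM}{n'N\nu\sqrt{2m}}H_1[\xi].\tag{3}$$

Its average over all records is $H(\cdot\,;\hat Y)$, where $\mathbb E[\hat Y\mid a,b]=Y$.

We have $\mathbb E\|\hat Y_e-Y_e\|^2\le2/(n'N\nu^2)$, and one record changes $\hat Y_e$ by at most $2/(n'N\nu)$. By McDiarmid's inequality and a union bound, with probability at least $0.9$,

$$\|\hat Y-Y\|\le C\sqrt{\log(TK)/(nN\nu^2)}.$$

Suppose that

$$nN\nu^2\ge CJ^{30}\log(TK).\tag{4}$$

On this event $\|\hat Y\|\le2$, and the gradients of $H(\cdot\,;\hat Y)$ and $H(\cdot\,;Y)$ differ everywhere by at most $\zeta/2$. By Lemmas B.1 and B.3, any point with $\|\nabla H(\cdot\,;\hat Y)\|\le\zeta/2$ then determines $k_T$.

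### B.3 The Last Password Is Hard to Learn

Fix an $(\epsilon,\delta)$-private protocol. There are finitely many possible datasets, so all transcript laws have densities with respect to one measure. For a fixed dataset, this density is a product of one factor per worker. Averaging over the records gives

$$\mathsf p(\pi\mid a,b)=\mathsf p_1(\pi\mid a)\,\mathsf p_2(\pi\mid b).$$

Each factor is either identically zero, or smooth and positive in the angles. Let $\Pr_Z$ denote probability when the table is $Z$, and put

$$I_e(Z)=\mathbb E_Z\|\nabla_{(a_e,b_e)}\log\mathsf p(\Pi\mid a,b)\|^2.$$

The next two lemmas also apply to every initial segment of the protocol.

**Lemma B.4.** *For every table $Z$,*
$$\sum_eI_e(Z)\le\mathcal I:=16nN^2\nu^2(\epsilon^2+\delta TKm).$$

*Proof.* Fix the angles. Let $\mathsf s(\xi)$ be the score of one active record, that is, the gradient of its log-likelihood in the angles. It has mean zero and $TKm$ independent coordinates, each of variance at most $2\nu^2$.

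Let $\ell(\pi,\xi)=\mathsf p(\pi\mid\xi)/\mathsf p(\pi)$, so that $\mathbb E[\mathsf s\mid\pi]=\mathbb E_\xi[\mathsf s\,(\ell-1)]$. Write $\ell-1=\ell_0+\ell_1$, where $1+\ell_0$ is the projection of $\ell$ onto $[e^{-\epsilon},e^\epsilon]$.

Since $|\ell_0|\le2\epsilon$, the covariance bound gives $\|\mathbb E_\xi\mathsf s\ell_0\|^2\le8\nu^2\epsilon^2$.

For $\ell_1$, we have $\mathbb E_\xi|\ell_1|\le2$ for every $\pi$. Privacy gives $\mathbb E_\pi|\ell_1|\le2\delta$ for every $\xi$, where $\pi$ follows its marginal law. By Cauchy–Schwarz,

$$\mathbb E_\pi\|\mathbb E_\xi\mathsf s\ell_1\|^2\le2\,\mathbb E_\xi\big[\|\mathsf s\|^2\,\mathbb E_\pi|\ell_1|\big]\le8\nu^2\delta TKm.$$

Let $\mathsf S_i$ be the conditional expectation, given $\Pi$, of the sum of the $N$ scores of worker $i$. The two bounds give

$$\mathbb E\|\mathsf S_i\|^2\le16N^2\nu^2(\epsilon^2+\delta TKm).$$

The score of the transcript is $\sum_i\mathsf S_i$. By the product form, the workers' data remain independent given $\Pi$. So for $i\ne i'$, the quantity $\mathbb E\langle\mathsf S_i,\mathsf S_{i'}\rangle$ equals the expected inner product of the unconditioned score sums, which is zero. Summing over workers and averaging over the angles proves the lemma. ∎

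Put $\lambda=m/200$. For a set $U$ of entries, let $\bar{\mathsf p}_1$ be the average of $\mathsf p_1$ over uniform $a_U$, with the other angles fixed. Say that $a$ is *exposed on $U$* by $\pi$ if $\mathsf p_1>e^\lambda\bar{\mathsf p}_1$. Define exposure of $b$ in the same way.

**Lemma B.5.** *(i) Under $\Pr_Z$, the probability that $a$ or $b$ is exposed on $U$ is at most*
$$\frac Cm\sum_{e\in U}I_e(Z)+Ce^{-cm}.$$

*(ii) Let $Z$ and $Z'$ agree outside $U$. Let $\varphi_1(\pi,a),\varphi_2(\pi,b)\in[0,1]$ vanish whenever $a$, respectively $b$, is exposed on $U$. Then*
$$|\mathbb E_Z\varphi_1\varphi_2-\mathbb E_{Z'}\varphi_1\varphi_2|\le2e^{-\lambda}.$$

*Proof.* Condition on the angles outside $U$ throughout.

(i) The logarithmic Sobolev inequality on a torus states that $\operatorname{Ent}(f)\le\frac12\int\|\nabla f\|^2/f$ for the uniform probability measure, in every dimension ([21] and tensorization). Fix $x=a_U+b_U$ and apply it to $a_U\mapsto\mathsf p(\pi\mid a_U,x-a_U)$. Then integrate over $\pi$ and $x$. Since $a_U$ is uniform and independent of $x$, the mutual information satisfies

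$$\mathrm I(a_U;\Pi)\le\mathrm I(a_U;\Pi\mid x)\le\mathbb E\|\nabla_{(a_U,b_U)}\log\mathsf p\|^2.$$

If $a_U$ and $\Pi$ were independent, exposure would have probability at most $e^{-\lambda}$ by Markov's inequality. Apply the Donsker–Varadhan inequality to $\lambda/2$ times the indicator of exposure. This gives

$$\tfrac\lambda2\Pr(a\text{ is exposed})\le\mathrm I(a_U;\Pi)+e^{-\lambda/2}.$$

The same holds for $b$. Averaging over the conditioning proves (i).

(ii) For fixed $\pi$, put $\tilde{\mathsf p}_i=\mathsf p_i\varphi_i$. This function is at most $e^\lambda\bar{\mathsf p}_i$ and has mean at most $\bar{\mathsf p}_i$. Hence $\|\tilde{\mathsf p}_i\|_2\le e^{\lambda/2}\bar{\mathsf p}_i$.

The contribution of $\pi$ to $\mathbb E_Z\varphi_1\varphi_2$ is the integral of the convolution $\tilde{\mathsf p}_1*\tilde{\mathsf p}_2$ against $\bigotimes_{e\in U}\mathcal Q_{Z_e}$. Every nontrivial Fourier coefficient of this product measure has modulus at most $e^{-2\lambda}$. By Parseval and Cauchy–Schwarz, the contributions under $Z$ and $Z'$ differ by at most

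$$2e^{-2\lambda}\|\tilde{\mathsf p}_1\|_2\|\tilde{\mathsf p}_2\|_2\le2e^{-\lambda}\bar{\mathsf p}_1\bar{\mathsf p}_2.$$

Finally, $\bar{\mathsf p}_1\bar{\mathsf p}_2$ is a probability density in $\pi$, so integrating proves (ii). ∎

Apply (ii) to the indicators of non-exposure, with one of them multiplied by the indicator of a transcript event. Together with (i), this shows that the transcript laws of two tables that agree outside $U$ satisfy

$$\mathrm{TV}(Z,Z')\le\frac Cm\sum_{e\in U}I_e(Z)+Ce^{-cm}.\tag{5}$$

**Lemma B.6.** *Let $Z$ be the table of the random passwords. A guess of $k_T$ computed from $\Pi$ is correct with probability at most*

$$\frac1K+\frac{C\mathcal I}m\Big(\frac1T+\frac1K\Big)+Ce^{-cm}.\tag{6}$$

*If the protocol has $R\le T-2$ rounds, this probability is also at most*

$$\frac1K+CT\Big(\frac{\mathcal I}{Km}+e^{-cm}\Big).\tag{7}$$

*Proof.* Let $Z^{(t)}$ be $Z$ with all rows after $t$ made blank, and let $U_t=\{(t',k_{t'}):t'>t\}$. The table $Z^{(t-1)}$ depends only on $k_1,\dots,k_t$. It is therefore independent of $U_t$, and Lemma B.4 gives

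$$\mathbb E\sum_{e\in U_t}I_e(Z^{(t-1)})\le\mathcal I/K\qquad(t\ge1).\tag{8}$$

*Proof of (6).* Choose $t$ uniformly in $[T-1]$, and let $Z'$ be $Z$ with only row $t$ made blank. By (5) and Lemma B.4,

$$\mathbb E\,\mathrm{TV}(Z,Z')\le C\mathcal I/(Tm)+Ce^{-cm}.$$

The tables $Z^{(t-1)}$ and $Z'$ agree outside $U_t$. By (5) and (8),

$$\mathbb E\,\mathrm{TV}(Z^{(t-1)},Z')\le C\mathcal I/(Km)+Ce^{-cm}.$$

Under $Z^{(t-1)}$ the transcript is independent of $k_T$, so the guess succeeds with probability $1/K$. Adding the three terms proves (6).

*Proof of (7).* Let $X_r$ be the event that the first $r$ rounds expose $a$ or $b$ on $U_r$. The event $X_0$ is empty.

Given the first $r-1$ rounds and the angles, the probability that $a$ is exposed after round $r$ does not depend on $b$. This is because $\mathsf p_1$ involves only the first group's messages from round $r$. Let $\varphi_1$ be this probability times the indicator that $a$ was not exposed on $U_{r-1}$ after round $r-1$. Let $\varphi_2$ be the corresponding indicator for $b$.

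Apply Lemma B.5(ii) to the first $r-1$ rounds with $U=U_{r-1}$, and repeat with the groups exchanged. This gives

$$\Pr\nolimits_Z(X_r\setminus X_{r-1})\le2\Pr\nolimits_{Z^{(r-1)}}(X_r)+4e^{-\lambda}.$$

By Lemma B.5(i) and (8), the average of the right side over the passwords is at most $C(\mathcal I/(Km)+e^{-cm})$. Summing over $r$ bounds the probability of $X_R$.

Finally, apply Lemma B.5(ii) with $U=U_R$. The probability of a correct guess outside $X_R$ is at most $2e^{-\lambda}$ plus the probability of a correct guess under $Z^{(R)}$. The latter is $1/K$, because $T\ge R+2$. ∎

### B.4 Choice of Parameters

Take $m=\lfloor(d-1)/(10J+10)\rfloor$ and leave the remaining coordinates unused. In every case below, $J$ and $\log K$ are $O(\log(nM))$. The hypothesis on $d$ therefore ensures that $m\ge CJ\log K$.

Put $\beta=N/M$. For some absolute constant $C_2$, the loss (3) has the following properties.

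- Each record's loss has Lipschitz and smoothness constants at most $C_2J/(\beta\nu)$.
- Each local average is $C_2J/\nu$-smooth.
- At each worker, the $L^p$ average of the records' gradient norms is at most $C_2J/(\nu\beta^q)$.
- The initial gap is at most $C_2T$ when $\|\hat Y\|\le2$.

Replace $f(w;\xi)$ by $(\alpha^2/\ell)f(\ell w/\alpha;\xi)$. This multiplies gradients by $\alpha$, smoothness constants by $\ell$, and the gap by $\alpha^2/\ell$.

Suppose that the last three bounds become at most $1$, that (4) holds, and that (6) or (7) is at most $0.1$. Then, with probability at least $0.8$, the dataset satisfies Assumption 4.1 and the output has gradient norm above $\alpha\zeta/2$. Consequently some admissible dataset has

$$\mathbb E\|\nabla F(\hat w)\|\ge c\,\alpha J^{-14}.\tag{9}$$

**Part (a).** For a small absolute constant $c_1$, set

$$N=\lceil M\tau^{1/(1+q)}\rceil,\qquad\nu_0=\Big(\frac\tau{\beta^{1+q}}\Big)^{2/3}\le1,\qquad K=T=\Big\lceil\frac1{\nu_0\beta^{2q}}\Big\rceil,\qquad\nu=\frac{c_1\nu_0}{\sqrt J}.$$

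Since $q\in[\frac12,1)$, we have $\tau^{-2/3}\le T\le2/\tau$. Substituting the definitions and using $\delta\le1/(nM^2)$ gives

$$nN^2\nu^2\epsilon^2=\frac{c_1^2d}{J\nu_0\beta^{2q}}\asymp c_1^2Tm,\qquad nN^2\nu^2\delta K\le\beta^2\nu^2T\le2c_1^2.$$

Hence $\mathcal I\le Cc_1^2Tm$, and (6) is at most $0.1$ when $c_1$ and $\tau$ are small.

We next check (4). If $N=1$, then $nN\nu^2\ge cT$. If $N\ge2$, then $\beta\le2\tau^{1/(1+q)}$, so $\nu_0\ge1/4$ and

$$nN\nu^2\ge\nu\sqrt{nN^2\nu^2}\ge c\sqrt{T/J}.$$

Either bound exceeds $CJ^{31}$ when $\tau$ is small.

Take $\ell=\nu/(C_2J)$ and $\alpha=\nu\beta^q/(C_2J)$. The smoothness and moment bounds become $1$, and the gap is at most $T\nu\beta^{2q}/J\le1$. Finally, $\beta\le2\max\{\tau^{1/(1+q)},1/M\}$ implies

$$\nu_0\beta^q=(\tau^2\beta^{q-2})^{1/3}\ge\tfrac12\mathcal R_p(\tau).$$

So $\alpha\ge cJ^{-3/2}\mathcal R_p(\tau)$, and (9) proves (a).

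**Part (b).** By (a), we may assume that

$$R\le\mathcal R_p(\tau)^{-2}\le\tau^{-4/3}\le(nM^2)^{2/3}.$$

In this range $R^{-1/2}$ is the larger of the two terms. Take $T=R+2$, $K=nM^2T$, $N=M$ and $\nu=1/2$. Condition (4) holds because $nM\ge1/\tau$ is large. Moreover,

$$\frac{T\mathcal I}{Km}\le\frac4m+4nM^2\delta T^2\le\frac4m+36(nM^2)^{-2/3},$$

so (7) is at most $0.1$. The choice $\ell=\nu/(C_2J)$ and $\alpha=\ell/\sqrt T$ makes the smoothness, moment and gap bounds at most $1$. Since $J=O(\log(1/\tau))$, inequality (9) proves (b).

**Part (c).** Use the parameters of (a) with $q=1/2$, so that $\beta\nu_0=\tau^{2/3}$. Rescale with $\alpha=\ell=\beta\nu/(C_2J)$. Every record's loss becomes $1$-Lipschitz and $1$-smooth, and the gap is at most $T\beta\nu/J\le1$. Since $\alpha\ge cJ^{-3/2}\tau^{2/3}$, inequality (9) proves (c).

**The trilevel objective.** Place the hard loss in $f_1$, as a function of $x$ alone. Take $f_2=\|y\|^2/2$ and $f_3=\|z\|^2/2$. Then Assumption 4.2 holds with $\mu=\varrho=1$, and $\Psi=f_1$. All three bounds follow with $d_1$ in place of $d$. ∎

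## C Limitations

The upper and lower bounds differ by logarithmic factors, and we have not optimized the constants. The lower bound needs at least two workers and messages that are visible to the master, so it does not cover a trusted curator or cryptographic aggregation. For $\Psi$ it involves only $d_1$, and we do not determine the rate when $d_2+d_3\gg d_1$. The result for $L_\lambda$ treats the cuts as fixed. Algorithm 1 uses full local batches, and we make no claim that its local computation is optimal.
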